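# Divergence of exactly trained deep backward regression methods of every order for parabolic partial differential equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Error estimates for deep backward methods involve the distance from the network class to regression targets that the method itself generates. We show that this cannot be replaced by the distance to the solution. For every dimension and every tanh architecture with hidden widths at least three, we construct a linear heat equation whose smooth solution is a network of that architecture at every time. The method does not converge on this equation as the step $h$ tends to zero, although its starting values and expectations are exact and every loss is minimized globally. One equation serves for the deep backward multistep high-order regression (MHDBR) method of every order, for deep backward dynamic programming and for deep splitting. Hence the factor $1/h$ in the known estimates is optimal. If the time integration is also exact, the worst-case ratio of the error to the best approximation error after $N$ steps is $e^{\Theta(N)}$.

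## 1 Introduction

This paper proves lower bounds for deep backward methods applied to

$$
\partial_tu+\tfrac12\Delta u+f=0\ \text{ on }[0,1)\times\mathbb R^d,\qquad u(1,\cdot)=g, \tag{1.1}
$$

where $f=f(t,x)$ and $g$ belong to $C_b^\infty$, the space of functions with bounded derivatives of all orders $\ge0$. This is the simplest of the semilinear equations for which these methods are designed.

Deep backward methods discretize the associated backward stochastic differential equation (BSDE) and fit one network per time step. The Euler-type methods include deep backward dynamic programming (DBDP1) [9], deep splitting [1] and deep backward regression (DBR) [6]. Han, Ji and Xv [7] introduced the MHDBR method of order $J$. For (1.1), with $h=1/N$, $t_i=ih$ and a Brownian motion $W$, it obtains $\mathcal Y_i$ by minimizing

$$
\mathbb E\Big|\psi(W_{t_i})-\mathbb E\Big[\mathcal Y_{i+1}+h\sum_{j=0}^J\alpha_jf(t_{i+j},W_{t_{i+j}})\,\Big|\,W_{t_i}\Big]\Big|^2 \tag{1.2}
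$$

over networks $\psi$, where the $\alpha_j$ are the Adams–Moulton weights. Under exact minimization, [7, Theorem 3.4] gives

$$
\max_i\mathbb E|u(t_i,W_{t_i})-\mathcal Y_i|^2\le Ch^{2J}+C\sum_i\Big(\frac{\varepsilon_i^y}{h}+h\varepsilon_i^z+\frac1{hK}\Big). \tag{1.3}
$$

Here $\varepsilon_i^y$ is the minimum of (1.2), $\varepsilon_i^z$ is its analogue for the gradient network, and $K$ is the inner sample size. The term $\varepsilon_i^y/h$ also appears in [9, Theorem 4.1] and [6, Theorem 3.1].

One would like to improve (1.3) in two ways. The first is to reduce the weight $1/h$. The second is to replace $\varepsilon_i^y$, which depends on all previous fits, by the best approximation error of $u$, as in Céa's lemma. We show that neither is possible. The following results hold for every $d\ge1$ and every tanh or logistic architecture of any depth with hidden widths at least three.

1. There is an equation (1.1) such that $u(t,\cdot)$ lies in the network class for all $t$ and $\sup|u|$ is as small as we wish, yet the error is at least $1$ for a set of $N$ of upper density one. The same equation serves for all four methods and all $J$ (Theorem 3.3).
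2. For every large $N$, the error can be at least $1$ when $u$ stays within $e^{-cN}$ of networks with only three neurons per layer, however wide the trained network is. This persists under exact time integration, where the error is at most $2^N$ times the best approximation error (Theorem 3.5).
3. The weight $1/h$ in (1.3) is optimal. With a smooth nonlinearity added to $f$, the computed value of $u(0,0)$ also fails to converge (Section 4).

For small $h$, the method moves along the network class with the tangential part of the velocity of $u$. We find a small closed path of three-neuron networks that multiplies a suitable error by a factor $\lambda>1$. Since the class is a cone, this path can be repeated at geometrically increasing scales.

The closest earlier result in spirit is the example of Tsitsiklis and Van Roy [16], where temporal-difference learning diverges for a specially designed spiral family containing the true value function. Network classes are known to be nonconvex and to lack continuous best approximations [10, 13]. For evolution projected on a manifold, Lubich [12] proved quasi-optimality under a curvature bound. Zhang et al. [18] gave a posteriori bounds for networks and described the collapse of tangent spaces. Krinitsin et al. [11] observed a geometric growth of deviations numerically. We know of no earlier proof of divergence for exactly trained deep backward methods with standard networks. We borrow commutators of flows from geometric control [2] and a dimension count from Sontag [15]. Assembling a counterexample from infinitely many rescaled pieces is familiar from Pliś [14].

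Section 2 describes the network class and the schemes. The amplifying path is constructed in Subsection 3.1, and the lower bounds are proved in Subsection 3.2. Section 4 draws the consequences and Section 5 concludes. Two auxiliary lemmas are proved in the appendices.

## 2 Preliminaries

### 2.1 Deep neural networks as a cone of functions

Fix $d\ge1$ and an architecture with $L\ge1$ hidden layers, and write

$$
\psi_\theta(x)=\mathcal W_L\,\varrho\big(\cdots\varrho(\mathcal W_0x+\beta_0)\cdots\big)+\beta_L\in\mathbb R,\qquad \theta\in\mathbb R^P .
$$

For $0<B\le\infty$, let $\mathcal N_B$ consist of the networks whose parameters, except the output bias $\beta_L$, are bounded by $B$ in absolute value. The time input used in [7] is constant at each step and is absorbed in $\beta_0$.

**Assumption 1.** Every hidden layer has at least three neurons. The activation $\varrho\in C_b^\infty(\mathbb R)$ is real analytic and strictly increasing, $r\varrho'(r)$ and $r^2\varrho''(r)$ are bounded, and $\varrho$ is definable in an o-minimal expansion of the real field.

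This assumption is in force throughout. It holds for tanh and the logistic function, since the real exponential field is o-minimal [17].

An *atom* is a function $x\mapsto\varrho^{\circ L}(w\cdot x+\beta)$, where $\varrho^{\circ L}$ is the $L$-fold composition. A linear combination of three atoms belongs to $\mathcal N_\infty$, as it is computed by three disjoint chains of neurons. Since $\varrho^{\circ L}$ is bounded and nonconstant, the atoms span a dense subspace of $L^2$ of every finite measure [8, Theorem 1].

We work modulo additive constants. For $0\le s\le\frac12$, put

$$
\langle a,b\rangle_s=\operatorname{Cov}\big(a(W_{1-s}),b(W_{1-s})\big),\qquad \|a\|_s^2=\langle a,a\rangle_s .
$$

Let $H$ be the Hilbert space $L^2(N(0,I_d))/\mathbb R$ with norm $\|\cdot\|=\|\cdot\|_0$. We use the same symbol for a function and its class in $H$. Comparing Gaussian densities gives

$$
\|a\|_{s'}\le2^{d/4}\|a\|_s\qquad(0\le s\le s'\le\tfrac12). \tag{2.1}
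$$

The image $\mathcal M$ of $\mathcal N_\infty$ in $H$ is invariant under multiplication by scalars. The next lemma, proved in Appendix A, provides a point near which all of $\mathcal M$ is a single curved manifold.

**Lemma 2.1.** *There are $m\ge1$, an open ball $\Omega\subset\mathbb R^m$ centered at $0$, and an affine map $\xi\mapsto\theta(\xi)$ such that $\varphi(\xi)=\psi_{\theta(\xi)}$ and $\psi_*=\varphi(0)$ have the following properties.*

*(i) The map $\varphi:\Omega\to H$ is smooth with bounded derivatives. For some $c_0>0$, we have $\|\varphi(\xi)-\varphi(\xi')\|_{1/2}\ge c_0|\xi-\xi'|$. Also $\|\varphi(\xi)\|_s\ge2$ for all $s\le\frac12$.*

*(ii) Every $q\in\mathcal M$ with $\|q-\psi_*\|_{1/2}$ sufficiently small belongs to $\varphi(\Omega)$.*

*(iii) Let $\Pi(\xi)$ be the orthogonal projection of $H$ onto $T_\xi=\operatorname{span}\{\partial_i\varphi(\xi)\}$. The map $\xi\mapsto\Pi(\xi)$ has constant rank.*

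*(iv) Let $T^2_\xi=\operatorname{span}\{\partial_i\varphi(\xi),\partial_i\partial_j\varphi(\xi)\}$. Then $\bigcap_{\xi\in\Omega'}T^2_\xi=\{0\}$ for every neighborhood $\Omega'\subset\Omega$ of $0$.*

For $a\in H$, define a vector field on $\Omega$ by

$$
V_a^s(\xi)=\Gamma_s(\xi)^{-1}\big(\langle\partial_i\varphi(\xi),a\rangle_s\big)_{i\le m},\qquad \Gamma_s=\big(\langle\partial_i\varphi,\partial_j\varphi\rangle_s\big)_{i,j\le m}. \tag{2.2}
$$

It represents the tangential part of $a$. We write $V_a=V_a^0$, so that $D\varphi\,V_a=\Pi a$. Let $\mathbb B_r=\{\xi:|\xi|\le r\}$. The following lemma is proved in Appendix B.

**Lemma 2.2.** *There are $\delta_0,\epsilon_0>0$ such that $\mathbb B_{2\delta_0}\subset\Omega$ and the following hold uniformly for $|\xi|\le\delta_0$ and $0\le s\le\frac12$.*

*(a) If $q\in\mathcal M$ and $\|q-\varphi(\xi)\|_s\le\epsilon_0$, then $q=\varphi(\xi')$ with $|\xi'-\xi|\le C\|q-\varphi(\xi)\|_s$.*

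*(b) If $\|b\|\le\epsilon_0$, then $\varphi(\xi)+b$ has a unique $\|\cdot\|_s$-nearest point in $\mathcal M$. It equals $\varphi(\xi')$ with $\xi'=\xi+V_b^s(\xi)+O(\|b\|^2)$.*

*(c) We have $\varphi(\xi)\in T_\xi$ and $V^s_{\psi_*-\varphi(\xi)}(\xi)=-\xi+O(|\xi|^2)$.*

### 2.2 Probabilistic representation and backward regression

The BSDE associated with (1.1) has the solution $Y_t=u(t,W_t)$, $Z_t=D_xu(t,W_t)$. We reverse time and set

$$
v(s)=u(1-s,\cdot),\qquad F(s)=f(1-s,\cdot)=\partial_sv-\tfrac12\Delta v,\qquad s_n=nh .
$$

The heat semigroup $S_r\psi(x)=\mathbb E\psi(x+W_r)$ satisfies

$$
\|S_r\psi-\psi\|_\infty\le\tfrac r2\|\Delta\psi\|_\infty,\qquad \|S_r\psi\|_{s+r}\le\|\psi\|_s . \tag{2.3}
$$

A *rule* is a finite signed measure $\alpha$ of total mass one on $[0,J]$, where $J\ge1$ is an integer. It is *nodal* if $\alpha=\sum_{j=0}^J\alpha_j\delta_j$. A *run* over $\mathcal N_B$ consists of the exact starting values $y_n=v(s_n)$ for $n<J$ and of functions

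$$
y_n\in\operatorname*{arg\,min}_{\psi\in\mathcal N_B}\mathbb E\big|(\psi-G_n)(W_{1-s_n})\big|^2,\qquad J\le n\le N, \tag{2.4}
$$

where

$$
G_n=S_hy_{n-1}+hQ_n,\qquad Q_n=\int S_{rh}F(s_n-rh)\,\alpha(dr).
$$

Its output is $\mathcal Y_{N-n}=y_n(W_{1-s_n})$. The output bias is free, so for $s_n\le\frac12$ the function $y_n$ has the same mean as $G_n$ and is a $\|\cdot\|_{s_n}$-nearest point to $G_n$ in the class. If $B<\infty$, runs exist by compactness. By (2.3),

$$
\|Q_n-F(s_n)\|_\infty\le C_\alpha h\sup_{s_n-Jh\le s\le s_n}\big(\|\partial_sF(s)\|_\infty+\|\Delta F(s)\|_\infty\big). \tag{2.5}
$$

In Sections 2 and 3, constants $C$ and $O(\cdot)$ depend on the rule only when they carry the subscript $\alpha$.

**Remark 2.3.** MHDBR is (2.4) with the Adams–Moulton weights. With $J=1$, the choice $(\alpha_0,\alpha_1)=(1,0)$ gives DBR and DBDP1 with separate networks for $Y$ and $Z$, and $(0,1)$ gives deep splitting. Indeed, the residual in each population loss is that of (2.4) plus a term that is conditionally centered and does not involve $\psi$. For the same reason, the minimizers do not depend on $K$ or on the $Z$-networks. Lebesgue measure on $[0,1]$ gives the *exact rule*, which has no time-discretization error.

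## 3 Divergence of MHDBR methods

### 3.1 Construction of an amplifying loop

A *word* is a finite sequence $\mathbf w=(a_1,\dots,a_\ell)$ of real multiples of atoms. Its length is $|\mathbf w|=\sum_j\|a_j\|_\infty$. It is a *$k$-loop* if $\sum_ja_j=0$ and every point of the polygon with vertices $0,a_1,a_1+a_2,\dots$ is a linear combination of at most $k$ atoms. Concatenations of $k$-loops are $k$-loops. Set

$$
\Phi_{\mathbf w}=e^{V_{a_\ell}}\circ\dots\circ e^{V_{a_1}},
$$

where $e^V$ is the time-one flow of $V$. Since $|V_a|\le C\|a\|_\infty$, the trajectories starting in $\mathbb B_{\delta_0/4}$ stay in $\mathbb B_{\delta_0/2}$ when $|\mathbf w|$ is small. All words below are this short.

**Lemma 3.1.** *For every $\epsilon>0$, there are a 3-loop $\mathbf w$ with $|\mathbf w|\le\epsilon$, a number $\lambda>1$ and radii $0<\delta'<\delta\le\delta_0/4$ such that*

$$
\varphi(\xi)\in\lambda\,\varphi(\mathbb B_{\delta'})\quad\text{for all }\xi\text{ in a neighborhood of }\Phi_{\mathbf w}(\mathbb B_\delta).
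$$

**Proof.** For a word $\mathbf w$, let $\mathbf w^{-1}=(-a_\ell,\dots,-a_1)$ and $[\mathbf w,b]=(\mathbf w,b,\mathbf w^{-1},-b)$. The latter is a 2-loop if $\mathbf w$ has one letter, and a 3-loop if $\mathbf w$ is a 2-loop. With $\Phi^*V=(D\Phi)^{-1}(V\circ\Phi)$, we have

$$
\Phi_{[\mathbf w,\sigma b]}=e^{-\sigma V_b}\circ e^{\sigma\Phi_{\mathbf w}^*V_b}=\mathrm{id}+\sigma(\Phi_{\mathbf w}^*V_b-V_b)+O(\sigma^2). \tag{3.1}
$$

Fix a small $\eta>0$ with $2(m+m^2)\eta<\epsilon$. Let $\mathcal O$ be the set of points $\Phi_{\mathbf w}(0)$, where $\mathbf w$ ranges over the 2-loops of length at most $\eta$.

*Step 1. We show that $\bigcap_{\xi\in\mathcal O}T_\xi^2=\{0\}$.* Differentiating $\Pi\,D\varphi\,z=D\varphi\,z$ and $D\varphi\,V_b=\Pi b$ gives

$$
D\Pi[z']\,D\varphi\,z=(I-\Pi)D^2\varphi(z,z'),\qquad D\varphi\,[V_a,V_b]=D\Pi[V_a]\,b-D\Pi[V_b]\,a. \tag{3.2}
$$

Work at $\xi=0$, and suppose that $D\varphi\,z$ is orthogonal to $D\varphi\,[V_a,V_b]$ for all $a,b\in H$. Take $a=D\varphi\,z'$ and $b\perp T_0$, so that $V_a(0)=z'$ and $V_b(0)=0$. Since $D\Pi[z']$ is symmetric, (3.2) yields $\langle D^2\varphi(z,z'),b\rangle_0=0$. Hence $(I-\Pi)D^2\varphi(z,z')=0$ for all $z'$, which means $D\Pi[z]\,\Pi=0$. Differentiating $\Pi=\Pi^2$ and taking adjoints now gives $D\Pi[z]=0$. Thus the brackets $[V_a,V_b](0)$ and $\ker D\Pi(0)$ together span $\mathbb R^m$.

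The bracket is continuous and bilinear in $(a,b)$, and the atoms have dense span. So there are atoms $a_j,b_j$, $1\le j\le r=\operatorname{rank}D\Pi$, whose brackets at $0$ span a complement of $\ker D\Pi(0)$. For a small fixed $t>0$, put

$$
\Xi(\sigma_1,\dots,\sigma_r)=\Phi_{[ta_r,\sigma_rb_r]}\circ\dots\circ\Phi_{[ta_1,\sigma_1b_1]}(0).
$$

Then $\Xi(0)=0$, and $\Xi$ takes values in $\mathcal O$ near $0$. By (3.1), $\partial_j\Xi(0)=t[V_{a_j},V_{b_j}](0)+O(t^2)$. Hence $\Pi\circ\Xi$ has rank $r$ at $0$.

By Lemma 2.1(iii), $\Pi$ maps a neighborhood of $0$ submersively onto an $r$-dimensional manifold $\mathcal G$ of Hilbert–Schmidt operators. By the inverse function theorem, for every $\xi$ near $0$ there is $\xi^*\in\mathcal O$ near $0$ with $\Pi(\xi^*)=\Pi(\xi)$. By (3.2), $T_\xi^2$ is spanned by the ranges of $\Pi(\xi)$ and of the operators $Q\,\Pi(\xi)$, with $Q$ tangent to $\mathcal G$ at $\Pi(\xi)$. Therefore $T^2_{\xi^*}=T^2_\xi$, and the claim follows from Lemma 2.1(iv).

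*Step 2. Loops imitate a drift in the direction $\psi_*$.* Call $(V(0),DV(0))\in\mathbb R^{m+m^2}$ the jet of a field $V$. Let $\mathcal J$ be the span of the jets of $\Phi_{\mathbf w}^*V_b-V_b$, where $\mathbf w$ is a 2-loop of length at most $\eta$ and $b$ is an atom. The space $\mathcal J$ is closed, so it contains these jets for all $b\in H$.

By Step 1, there are finitely many points $\xi_j=\Phi_{\mathbf w_j}(0)\in\mathcal O$ with $\bigcap_jT^2_{\xi_j}=\{0\}$. The space $\sum_j(T^2_{\xi_j})^\perp$ is then dense. It contains a closed subspace of finite codimension, so it equals $H$. Write

$$
-\psi_*=\sum_jb_j,\qquad b_j\perp T^2_{\xi_j}.
$$

By (2.2), $V_{b_j}$ and its derivative vanish at $\xi_j$, so $\Phi_{\mathbf w_j}^*V_{b_j}$ has zero jet. Consequently $\sum_j(\Phi_{\mathbf w_j}^*V_{b_j}-V_{b_j})$ has the same jet as $V_{\psi_*}$, and this jet lies in $\mathcal J$.

Choosing a basis of $\mathcal J$ among its generators and relabeling, we obtain at most $m+m^2$ numbers $c_l$, atoms $b_l$ and 2-loops $\mathbf w_l$ of length at most $\eta$ such that

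$$
\widetilde V:=\sum_lc_l(\Phi_{\mathbf w_l}^*V_{b_l}-V_{b_l})=V_{\psi_*}+O(|\xi|^2).
$$

*Step 3. Contraction after rescaling.* Let $\mathbf w$ be the concatenation of the 3-loops $[\mathbf w_l,\sigma c_lb_l]$. For small $\sigma>0$, we have $|\mathbf w|\le\epsilon$ and $\Phi_{\mathbf w}=\mathrm{id}+\sigma\widetilde V+O(\sigma^2)$.

Let $R(\xi)=V_{\varphi(\xi)}(\xi)$. By Lemma 2.2(c), $D\varphi\,R=\varphi$, and thus $\varphi=e^\sigma\,\varphi\circ e^{-\sigma R}$. The same lemma gives $\widetilde V-R=-\xi+O(|\xi|^2)$. Therefore

$$
e^{-\sigma R}\circ\Phi_{\mathbf w}(\xi)=(1-\sigma)\xi+O(\sigma|\xi|^2+\sigma^2).
$$

Choose first $\delta$ and then $\sigma$ so small that the right-hand side has norm at most $(1-\sigma/2)\delta$ on $\mathbb B_\delta$. The lemma follows with $\lambda=e^\sigma$ and $\delta'=(1-\sigma/4)\delta$. ∎

Fix $\epsilon$ and such a loop $\mathbf w=(a_1,\dots,a_\ell)$. Set $\mathcal U=\varphi(\mathbb B_\delta)$ and $\mathcal U'=\varphi(\mathbb B_{\delta'})$. Let $\gamma(r)=\sum_j\chi_j(r)a_j$, where the smooth functions $\chi_j$ increase from $0$ to $1$ on consecutive disjoint subintervals of $[\frac14,\frac34]$ and are constant on either side. Then $\gamma$ vanishes outside $[\frac14,\frac34]$, each $\gamma(r)$ is a combination of three atoms, and $\|\gamma(r)\|_\infty\le\epsilon$. The flow of $\dot\xi=V_{\gamma'(r)}(\xi)$ across $[\frac14,\frac34]$ is $\Phi_{\mathbf w}$.

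The *cycle of amplitude $A$ on $[a,a+\tau]$* is the function $s\mapsto A\gamma((s-a)/\tau)$. Its *source* is its image under $\partial_s-\frac12\Delta$.

### 3.2 Error analysis

We first describe how a run responds to three kinds of source. Write $y(s)=y_{\lfloor s/h\rfloor}$, regarded as an element of $H$.

**Lemma 3.2.** *There are $s_*\in(0,\frac12]$ and $B_0<\infty$, independent of the rule, and for each rule a number $\kappa\in(0,\frac1{4J}]$, with the following properties. Consider a run over $\mathcal N_B$ with $B\ge B_0$. Let $0<A\le1$, $Jh\le a<b\le s_*$ and $\tau=b-a$.*

*(a) If $h\sum_{a<s_n\le b}\|Q_n\|_\infty\le s_*A$ and $y(a)\in A\,\mathcal U'$, then $y(b)\in A\,\mathcal U$.*

*(b) Suppose that $h\le\kappa\tau$ and that $F$ agrees on $[a-Jh,b]$ with the source of the cycle of amplitude $A$ on $[a,b]$. If $y(a)\in A\,\mathcal U$, then $y(b)\in\lambda A\,\mathcal U'$.*

*(c) Suppose that the rule is nodal, $\tau\le\kappa$, $h\le\kappa\tau$ and $b+Jh\le s_*$. Suppose that $F=(A/\tau)\psi_*$ at the nodes in $(a,b)$ and $F=0$ at the other nodes in $[a-Jh,b+Jh]$. If $y(a)=0$, then $y(b+Jh)\in A\,\mathcal U'$.*

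**Proof.** Choose $B_0$ so that $\mathcal N_{B_0}$ contains $t\varphi(\xi)$ and $t\gamma(r)$ for all $|t|\le2$, $\xi\in\Omega$ and $r\in\mathbb R$. Since $\mathcal M$ is a cone, Lemma 2.2 applies after rescaling. The nearest points that it produces below lie in $\mathcal N_{B_0}$, so they are also the unique nearest points in $\mathcal N_B$. By (2.3), $y_{n-1}\in A\varphi(\Omega)$ implies $\|S_hy_{n-1}-y_{n-1}\|_\infty\le CAh$.

(a) Let $y_{n-1}=A\varphi(\xi_{n-1})$ with $|\xi_{n-1}|\le\delta$. Using $y_{n-1}$ as a competitor in (2.4), we get

$$
\|y_n-y_{n-1}\|_{s_n}\le2\|G_n-y_{n-1}\|_\infty\le CAh+2h\|Q_n\|_\infty . \tag{3.3}
$$

The right-hand sides sum to at most $Cs_*A$. For small $s_*$, Lemma 2.2(a) shows inductively that $y_n=A\varphi(\xi_n)$ and that the total displacement of $\xi_n$ is at most $Cs_*\le\delta-\delta'$.

(b) Put $\mu=h/\tau$ and $r_n=(s_n-a)/\tau$. Let $y_{n-1}=A\varphi(\xi_{n-1})$ with $|\xi_{n-1}|\le\delta_0$. By (2.5),

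$$
G_n/A=\varphi(\xi_{n-1})+\mu\big(\gamma'(r_n)+O(\tau)+O_\alpha(\mu)\big).
$$

Lemma 2.2(b) gives $y_n=A\varphi(\xi_n)$ with

$$
\xi_n=\xi_{n-1}+\mu\big(V_{\gamma'(r_n)}(\xi_{n-1})+O(\omega)+O_\alpha(\mu)\big),
$$

where

$$
\omega=s_*+\sup\big\{|V^s_{\gamma'(r)}(\xi)-V_{\gamma'(r)}(\xi)|:s\le s_*,\ r\in[0,1],\ |\xi|\le\delta_0\big\}.
$$

The covariances in (2.2) are jointly continuous in $(s,\xi)$, so $\omega\to0$ as $s_*\to0$.

The recursion is a perturbed Euler scheme for $\dot\xi=V_{\gamma'(r)}(\xi)$, whose trajectories stay in $\mathbb B_{\delta_0/2}$. By the discrete Gronwall inequality, its error is at most $C\omega+C_\alpha\mu$ as long as it remains in $\mathbb B_{\delta_0}$. Choose first $s_*$ and then $\kappa$ small. Then the scheme remains in $\mathbb B_{\delta_0}$ and ends in the neighborhood given by Lemma 3.1.

(c) Number the nodes in $(a,b)$ by $k=0,\dots,k_1$. Let $z_k$ be the corresponding iterate multiplied by $\tau/(Ah)$, and let $z_{-1}=0$. The rescaled target is

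$$
S_hz_{k-1}+\sigma_k\psi_*+O_\alpha(\tau),\qquad \sigma_k=\sum_{j\le\min(k,J)}\alpha_j .
$$

Put $\Sigma_k=\sigma_0+\dots+\sigma_k$. Since $\sigma_k=1$ for $k\ge J$, there is $k_0\ge J$, depending only on the rule, with $\Sigma_{k_0}\ge1$. For small $\kappa$, we have $k_0<k_1$ and $h|\Sigma_k|\le2\tau$.

For $k\le k_0$, use $\Sigma_k\psi_*$ as a competitor. With $s$ denoting the $k$-th node, (2.3) gives

$$
\|z_k-\Sigma_k\psi_*\|_s\le2\|z_{k-1}-\Sigma_{k-1}\psi_*\|_{s-h}+O_\alpha(\tau).
$$

By Lemma 2.2(a), $z_{k_0}=\Sigma_{k_0}\varphi(\xi_{k_0})$ with $\xi_{k_0}=O_\alpha(\tau)$.

Let $k_0<k\le k_1$ and $z_{k-1}=\Sigma_{k-1}\varphi(\xi_{k-1})$ with $\xi_{k-1}$ small. The target divided by $\Sigma_k=\Sigma_{k-1}+1$ is

$$
\varphi(\xi_{k-1})+\Sigma_k^{-1}\big(\psi_*-\varphi(\xi_{k-1})+O_\alpha(\tau)\big).
$$

By Lemma 2.2(b) and (c), $z_k=\Sigma_k\varphi(\xi_k)$ with

$$
|\xi_k|\le(1-\Sigma_k^{-1})|\xi_{k-1}|+\Sigma_k^{-1}\big(C|\xi_{k-1}|^2+C_\alpha\tau\big).
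$$

For small $\tau$, induction gives $\xi_k=O_\alpha(\tau)$ uniformly in $k$.

Since $(h/\tau)\Sigma_{k_1}=1+O_\alpha(h/\tau)$, Lemma 2.2(a) shows that the last iterate before $b$ is $A\varphi(\xi)$ with $\xi=O_\alpha(\kappa)$. At most $J+1$ steps remain, and by (3.3) each moves $\xi$ by $O_\alpha(\kappa)$. The claim follows for small $\kappa$. ∎

**Theorem 3.3.** *Let $\epsilon>0$, and let $s_*$ and $B_0$ be as above. For every sufficiently large integer $M_1$, there is $f\in C_b^\infty$ such that the solution $u\in C_b^\infty$ of (1.1) with $g=0$ has the following properties.*

*(i) We have $|u|\le\epsilon$ and $u(t,\cdot)\in\mathcal N_{B_0}$ for all $t$, and $u(t,\cdot)=0$ for $t\le1-s_*/2$.*

*(ii) Let $M_{k+1}=2^{M_k}$ and $\mathcal S=\mathbb N\cap\bigcup_k[M_k^4,\,2^{M_k-2}]$. For every nodal rule and all sufficiently large $N\in\mathcal S$, every run over $\mathcal N_B$ with $B_0\le B\le\infty$ satisfies*

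$$
\mathbb E|Y_{t_i}-\mathcal Y_i|^2\ge1\qquad\text{whenever }1-s_*\le t_i\le1-s_*/2 .
$$

**Proof.** We build $v$ in stages. Each stage creates a very small quadrature error on one range of grids, and then amplifies it to the scale of the next stage.

*Step 1. Definition of the solution.* Assume $4/M_1\le s_*/2$. Put

$$
A_0=1,\qquad A_k=\lambda^{-M_k^2}A_{k-1},\qquad w_k=M_{k+1}^{-3}.
$$

Fix a smooth function $\zeta$ supported in $(-1,1)$ with $|\zeta|\le1$, $\zeta(0)=0$ and $\zeta'(0)=1$. Let $\mathcal R_k$ be the set of fractions in $(1/M_k,2/M_k)$ with denominator at most $M_{k+1}$. Stage $k$ has two parts.

- On $[1/M_k,2/M_k]$, set $v(s)=A_kM_kw_k\sum_{r\in\mathcal R_k}\zeta\big((s-r)/w_k\big)\,\psi_*$.
- On $[3/M_k,4/M_k]$, place $M_k^2$ consecutive cycles of duration $M_k^{-3}$, with amplitudes $A_k,\lambda A_k,\dots,\lambda^{-1}A_{k-1}$.

Set $v=0$ elsewhere, and let $F=\partial_sv-\frac12\Delta v$. Distinct fractions with denominators at most $M_{k+1}$ are at least $M_{k+1}^{-2}$ apart. Hence the bumps of stage $k$ have disjoint supports, and each support contains exactly one such fraction.

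On stage $k$, a space–time derivative of $v$ of total order $j$ is bounded by

$$
C_j\big(A_kM_kM_{k+1}^{3j}+A_{k-1}M_k^{3j}\big).
$$

Since $A_k\le M_{k+1}^{-M_k\log_2\lambda}$, this tends to zero faster than every power of $1/M_k$. Thus $v\in C_b^\infty$, and all its derivatives vanish at $s=0$. Property (i) holds for large $M_1$.

*Step 2. Creation of a small error.* Fix a nodal rule. Let $M_k^4\le N\le M_{k+1}/4$, with $k$ large in terms of the rule. All stages with index greater than $k$ take place in $(0,h)$. So $v$ and $F$ vanish at all nodes in $[0,1/M_k]$, and $y(1/M_k)=0$.

The nodes in $(1/M_k,2/M_k)$ belong to $\mathcal R_k$, and there $F=A_kM_k\psi_*$. Lemma 3.2(c) with $\tau=1/M_k$, followed by Lemma 3.2(a), gives $y(3/M_k)\in A_k\,\mathcal U$.

*Step 3. Amplification.* Suppose that $y(3/M_l)\in A_l\,\mathcal U$ for some $l\le k$. The cycles of stage $l$ satisfy $h/\tau\le1/M_k\le\kappa$. Each vanishes on the last quarter of its interval, whose length is at least $Jh$. So Lemma 3.2(b) applies to them in turn and yields

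$$
y(4/M_l)\in A_{l-1}\,\mathcal U'. \tag{3.4}
$$

If $p=l-1\ge1$, the run next crosses the bumps of stage $p$. Here $h/w_p\le1/M_k$. For large $k$, (2.5) gives

$$
\|Q_n\|_\infty\le CA_pM_p(1+C_\alpha h/w_p)\le2CA_pM_p .
$$

There are at most $M_{p+1}^2$ bumps, and each affects at most $2w_p/h+J+1\le3w_p/h$ steps. Hence

$$
h\sum_{4/M_l<s_n\le3/M_p}\|Q_n\|_\infty\le6CA_p\frac{M_p}{M_{p+1}}\le s_*A_p ,
$$

provided $M_1$ is large. This condition on $M_1$ does not involve the rule. Lemma 3.2(a) gives $y(3/M_p)\in A_p\,\mathcal U$.

By descending induction, (3.4) holds for $l=1$. Lemma 3.2(a) then gives $y_n\in\mathcal U$ for $s_n\in[s_*/2,s_*]$. At these nodes $v(s_n)=0$, while $\|y_n\|_{s_n}\ge2$ by Lemma 2.1(i). ∎

**Remark 3.4.** The set $\mathcal S$ has upper density one, and two equations suffice to cover every large $N$. Indeed, apply the theorem with $M_1$ and with $M_1'=5M_1$. For large $M_1$, induction gives $4M_k+2\le M_k'$ and $(M_k')^4\le2^{M_k-2}$. So the $k$-th interval of $\mathcal S'$ covers the gap between the $k$-th and $(k+1)$-st intervals of $\mathcal S$.

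We next show that the instability does not depend on quadrature errors, and we determine its size. Let

$$
\mathcal E_N=\max_i\|Y_{t_i}-\mathcal Y_i\|_{L^2},\qquad \eta_N=\max_i\inf_{\psi\in\mathcal N_B}\|Y_{t_i}-\psi(W_{t_i})\|_{L^2}.
$$

**Theorem 3.5.** *Let $B_0\le B\le\infty$.*

*(i) For every rule, including the exact rule, there are $c>0$ and solutions $u_N$ of equations (1.1), forming a bounded subset of $C_b^\infty$, with the following property for all large $N$. At every time, $u_N(t,\cdot)$ is within $e^{-cN}$ in the supremum norm of a combination of three atoms in $\mathcal N_{B_0}$, and every run with $N$ steps has $\mathcal E_N\ge1$. In particular, $\mathcal E_N\ge e^{cN}\eta_N$.*

*(ii) For the exact rule, every run for every equation (1.1) satisfies $\mathcal E_N\le2^N\eta_N$.*

**Proof.** (i) Let $\nu=\lfloor\kappa s_*N/8\rfloor$. Place consecutive cycles with indices $j=\nu,\nu-1,\dots,1$ so that the last one ends at $s_*/2$. Cycle $j$ has amplitude $\lambda^{-j}$ and duration

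$$
\tau_j=\max\{h/\kappa,\ s_*/(8j^2)\}.
$$

The total duration is at most $s_*/8+\pi^2s_*/48<3s_*/8$, so the first cycle starts after $s_*/8$. Let $v^0$ be the sum of these cycles, and set

$$
g=\lambda^{-\nu}\psi_*,\qquad v(s)=v^0(s)+S_sg .
$$

Then $v$ and $v^0$ have the same source. For every $r$, the numbers $\lambda^{-j}\tau_j^{-r}\le\lambda^{-j}(8j^2/s_*)^r$ are bounded uniformly in $j$ and $N$. This gives the bound in $C_b^\infty$. Moreover, $\|v-v^0\|_\infty\le\|g\|_\infty\le e^{-cN}$ for some $c>0$ and all large $N$.

The first target is $G_J=S_{Jh}g=\lambda^{-\nu}(\psi_*+O(Jh))$. By Lemma 2.2(b), $y_J\in\lambda^{-\nu}\mathcal U'$ for large $N$. Apply Lemma 3.2(a), then Lemma 3.2(b) to each cycle, and then Lemma 3.2(a) again. This gives $y(s_*)\in\mathcal U$, and hence $\mathcal E_N\ge2-\|g\|_\infty\ge1$.

(ii) Let $e_n$ be the $L^2$ error at $s_n$. By Duhamel's formula,

$$
G_n-v(s_n)=S_h\big(y_{n-1}-v(s_{n-1})\big),
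$$

and this has $L^2$ norm at most $e_{n-1}$. By minimality, the distance from $y_n$ to $G_n$ is at most $e_{n-1}+\eta_N$. Thus $e_n\le2e_{n-1}+\eta_N$, with $e_0=0$. ∎

## 4 Consequences for the known estimates

In this section, $B_0\le B<\infty$, so that all minimizers exist.

**Corollary 4.1.** *For every $J\ge1$, estimate (1.3) becomes false if $\varepsilon_i^y/h$ is replaced by either of the following:*

- *$\omega(h)\varepsilon_i^y$, where $\omega(h)=o(1/h)$;*
- *$C_N\eta_N^2$, where $C_N$ is an arbitrary sequence.*

*This is so even if $C$ may depend on the equation and on the class of $Y$-networks. The same conclusions hold for the estimates in [6, 9].*

**Proof.** Take the equation of Theorem 3.3, for which $\eta_N=0$. It satisfies the hypotheses of [7, Theorem 3.4]. Indeed, the data and the solution are in $C_b^\infty$, and the forward transitions and starting values are exact. The iterates have bounded oscillation because $B<\infty$. Their means change by $O(h)$ per step, so the iterates are uniformly bounded.

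The Laplacians of the elements of $\mathcal N_B$ are uniformly bounded. Hence $\|G_n-y_{n-1}\|_\infty\le Ch$, which gives $\varepsilon_i^y\le Ch^2$ and $\omega(h)\sum_i\varepsilon_i^y\to0$.

For each $N$, choose $K$ and a compact class of $Z$-networks containing zero so large that $\sum_i(\varepsilon_i^z+1/(hK))\le h$. This is possible by [8], and by Remark 2.3 it does not affect $\mathcal Y_i$. Both modified right-hand sides then tend to zero, whereas the left-hand side is at least $1$ for large $N\in\mathcal S$. In [6, 9], the remaining time-discretization terms are $O(h)$ for this equation. ∎

For a linear source, the regressions preserve means, so the error does not show in $\mathcal Y_0$. A nonlinear term makes it visible.

**Corollary 4.2.** *Fix $J$, and let $f$ and $u$ be as in Theorem 3.3. Let $\chi\ge0$ be a nonzero smooth function with compact support in $(1-s_*,1-s_*/2)$ and $\|\chi\|_\infty\sum_j|\alpha_j|\le1$. Then $u$ also solves the equation with generator*

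$$
f(t,x)+\chi(t)\phi(y),\qquad \phi(y)=\frac{y^2}{1+y^2}.
$$

*We have $u(0,0)=0$, but exactly trained MHDBR gives $\liminf_{N\in\mathcal S}\mathcal Y_0>0$.*

**Proof.** The first claim holds because $u$ vanishes on the support of $\chi$. Write $\chi_n=\chi(1-s_n)$. The method now minimizes the $L^2$ norm of

$$
\mathsf r_n=y_n-S_hy_{n-1}-hQ_n-h\sum_{j=0}^J\alpha_j\chi_{n-j}S_{jh}\phi(y_{n-j})
$$

over $y_n$. The run is unchanged for $s_n\le s_*/2$. The last term has supremum norm at most $h$. On $(s_*/2,s_*]$, comparison with $y_{n-1}$ therefore gives $\|\mathsf r_n\|_{L^2}\le Ch$, and it gives (3.3) with $A=1$ and $\|Q_n\|_\infty$ replaced by $1$. As in Lemma 3.2(a), $y_n\in\mathcal U$ on this interval.

Optimality of the output bias gives $\mathbb E[\mathsf r_n(1-h\alpha_0\chi_n\phi'(y_n))]=0$, with all functions evaluated at $W_{1-s_n}$. Hence $\mathbb E\mathsf r_n=O(h^2)$ at every step. Now take means and sum over $n$. The terms $hQ_n$ contribute $u(0,0)+O(h)=O(h)$. Since $\sum_j\alpha_j=1$, we obtain

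$$
\mathcal Y_0=h\sum_n\chi_n\,\mathbb E\phi\big(y_n(W_{1-s_n})\big)+O(h).
$$

The function $(\xi,s,\beta)\mapsto\mathbb E\phi(\psi_{\theta(\xi)}(W_{1-s})+\beta)$ is continuous and positive on $\mathbb B_\delta\times[0,\frac12]\times\mathbb R$. It tends to $1$ uniformly as $|\beta|\to\infty$, so it has a lower bound $c>0$. Thus $\liminf_{N\in\mathcal S}\mathcal Y_0\ge c\int\chi$. ∎

**Remark 4.3.** The failure requires both nonconvexity and the reuse of the last fit in the next target. Projection onto a closed convex class containing the solution cannot increase the error. The multistep dynamic programming method [4], which follows [5], restarts from $g$ at every step. For (1.1) its targets are within $O(h)$ of $u$, so its $Y$-error on the equation of Theorem 3.3 is $O(h)$.

## 5 Conclusion

Exact representability of a smooth solution, exact training and an arbitrarily high temporal order do not together imply convergence of deep backward regression. The term $\varepsilon_i^y/h$ in the known estimates has the optimal weight, and it cannot be replaced by any multiple of the squared best approximation error of the solution. Without time-discretization error, the optimal quasi-optimality constant is $e^{\Theta(N)}$.

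The architecture is fixed as $h\to0$, the examples depend on it, and the constants are not explicit. The results therefore do not contradict convergence theorems in which the networks grow with $N$, such as [7, Theorem 3.5]. We have not treated ReLU or GroupSort activations. We also do not know whether a single scalar equation can fail for every large $N$.

## Appendix A. Proof of Lemma 2.1

We use the following properties of an o-minimal structure [3, Chapters 3, 4 and 7].

- Sets described by first-order formulas in definable functions are definable, and they are finite unions of $C^1$ cells.
- A definable subset of $\mathbb R^n$ is null if and only if it has empty interior, if and only if its dimension is less than $n$.
- Projections do not increase dimension. A definable set whose fibers over $\mathbb R^p$ have dimension at most $k$ has dimension at most $p+k$.
- A definable set of dimension $k$ is locally a $k$-dimensional $C^1$ submanifold outside a definable subset of smaller dimension.

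The map $\Psi:\mathbb R^P\to H$, $\Psi(\theta)=\psi_\theta$, is smooth, because the parameter derivatives of $\psi_\theta$ grow polynomially in $x$, locally uniformly in $\theta$.

*Step 1. For almost every $\theta_0$, the map $\Psi$ sends neighborhoods of $\theta_0$ onto $\|\cdot\|_{1/2}$-neighborhoods of $\Psi(\theta_0)$ in $\mathcal M$.* Let $n=2P+1$. For $\mathbf x=(x_0,\dots,x_n)$, put

$$
e_{\mathbf x}(\theta)=\big(\psi_\theta(x_j)-\psi_\theta(x_0)\big)_{1\le j\le n}.
$$

If $\Psi(\theta)\ne\Psi(\theta')$, every level set of the nonconstant analytic function $\psi_\theta-\psi_{\theta'}$ has dimension at most $d-1$. So the triples $(\theta,\theta',\mathbf x)$ with $\Psi(\theta)\ne\Psi(\theta')$ and $e_{\mathbf x}(\theta)=e_{\mathbf x}(\theta')$ form a set of dimension at most $2P+d+n(d-1)<(n+1)d$. As in [15], it follows that for almost every $\mathbf x$,

$$
e_{\mathbf x}(\theta)=e_{\mathbf x}(\theta')\ \Longrightarrow\ \Psi(\theta)=\Psi(\theta')\qquad\text{for all }\theta,\theta'. \tag{A.1}
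$$

Fix $\mathbf x$, and let $k$ be the maximal rank of $e_{\mathbf x}$. By analyticity, the rank equals $k$ almost everywhere. The image of every nonempty open ball has dimension at least $k$, and by Sard's theorem the whole image has dimension at most $k$. Hence the lower-dimensional exceptional subset of the image has a preimage with empty interior, which is null.

Thus, at almost every $\theta$, the map $e_{\mathbf x}$ is a submersion onto a manifold that locally coincides with its whole image. In particular it is open at $\theta$, as a map onto its image. Openness at $\theta$ is a first-order condition on $(\theta,\mathbf x)$, so Fubini's theorem applies. For almost every $\theta_0$, the map $e_{\mathbf x}$ is therefore open at $\theta_0$ for almost every $\mathbf x$.

Take such a $\theta_0$, and suppose that $\|\Psi(\theta_l)-\Psi(\theta_0)\|_{1/2}\to0$. Along a subsequence, $e_{\mathbf x}(\theta_l)\to e_{\mathbf x}(\theta_0)$ for almost every $\mathbf x$. Choose $\mathbf x$ for which this convergence, (A.1) and openness at $\theta_0$ all hold. Then there are $\theta_l'\to\theta_0$ with $e_{\mathbf x}(\theta_l')=e_{\mathbf x}(\theta_l)$, and hence $\Psi(\theta_l')=\Psi(\theta_l)$. This proves the claim.

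*Step 2. No nonconstant function belongs to*

$$
\mathcal F_\theta=\operatorname{span}\{1,\ \partial_{\theta_i}\psi_\theta,\ \partial_{\theta_i}\partial_{\theta_j}\psi_\theta\}
$$

*for all $\theta$ in a nonempty open set.* The dimension of a span of functions is the largest order of a nonzero minor formed from their values. Here these minors are analytic in $\theta$. So $\dim\mathcal F_\theta$ attains its maximum $r$ on a dense open set $\Theta$.

Suppose that $q\in\mathcal F_\theta$ for all $\theta$ in an open set. All minors of order $r+1$ formed from $q$ and the generators of $\mathcal F_\theta$ vanish on this set, and hence everywhere. Thus $q$ belongs to the finite-dimensional space $\mathcal F=\bigcap_{\theta\in\Theta}\mathcal F_\theta$.

An invertible affine change of $x$ acts on networks by an invertible linear change of $\theta$. Therefore $\mathcal F$ is invariant under such changes. If $\nabla q(x_*)\ne0$, then $\mathcal F$ contains the functions $(q(x_*+tx)-q(x_*))/t$. Being finite-dimensional, it contains their pointwise limit $\nabla q(x_*)\cdot x$.

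Choose $\theta\in\Theta$ whose first-layer weight vectors $w_j$ are all nonzero. Choose $e\in\mathbb R^d$ orthogonal neither to $\nabla q(x_*)$ nor to any $w_j$. Let $z_j$ denote the first-layer preactivations. The generators of $\mathcal F_\theta$ are sums of products of bounded functions and factors

$$
x_k\varrho'(z_j),\qquad x_k\varrho''(z_j),\qquad x_kx_l\varrho''(z_j).
$$

On the line $\mathbb Re$ we have $|x|\le C(1+|z_j|)$, so these factors are bounded by Assumption 1. But $\nabla q(x_*)\cdot x$ is unbounded on this line. This contradiction shows that $q$ is constant.

*Step 3. Choice of the chart.* On the open set where $D\Psi$ has its maximal rank $m\ge1$, the orthogonal projection onto the range of $D\Psi(\theta)$ depends smoothly on $\theta$. On a nonempty open subset, this projection map has constant rank and $\Psi\ne0$. Choose $\theta_0$ in this subset with the property of Step 1.

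Let $\theta(\xi)$ parametrize an affine subspace through $\theta_0=\theta(0)$ complementary to $\ker D\Psi(\theta_0)$. By the constant rank theorem, $\Psi=\varphi\circ\pi$ near $\theta_0$, where $\pi$ is a submersion with $\pi(\theta_0)=0$.

Since $\|\cdot\|_{1/2}$ is a continuous norm on $H$, the lower Lipschitz bound in (i) holds on a small ball $\Omega$, and so does (iii). Step 1 gives (ii). The map $\varphi$ is the composition of $\Psi$ with local sections of $\pi$, so $T^2_{\pi(\theta)}$ is contained in the image of $\mathcal F_\theta$ in $H$. Step 2 then gives (iv). Finally, $\|\varphi\|_{1/2}$ is bounded away from zero if $\Omega$ is small. By (2.1), multiplying the output layer by a large constant ensures $\|\varphi(\xi)\|_s\ge2$ and preserves the other properties. ∎

## Appendix B. Proof of Lemma 2.2

For small $\delta_0$ and $\epsilon_0$, part (a) follows from (2.1) and Lemma 2.1(i)–(ii).

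For (b), a point $q\in\mathcal M$ that is at least as close to $\varphi(\xi)+b$ as $\varphi(\xi)$ satisfies $\|q-\varphi(\xi)\|_s\le2\|b\|_s$. After decreasing $\epsilon_0$, part (a) gives $q=\varphi(\xi')$ with $|\xi'-\xi|\le C\|b\|$. On this compact ball, the Hessian of

$$
\xi'\mapsto\tfrac12\|\varphi(\xi')-\varphi(\xi)-b\|_s^2
$$

equals $\Gamma_s(\xi')+O(\|b\|)$. It is positive definite for small $\epsilon_0$, by (2.1) and Lemma 2.1(i). So there is a unique minimizer on the ball, and it gives the unique nearest point in $\mathcal M$. As a minimizer over the open set $\Omega$, it satisfies

$$
\langle\partial_i\varphi(\xi'),\,\varphi(\xi')-\varphi(\xi)-b\rangle_s=0,\qquad 1\le i\le m .
$$

Taylor expansion at $\xi$ gives $\xi'-\xi=V_b^s(\xi)+O(\|b\|^2)$.

For (c), part (a) gives $(1+t)\varphi(\xi)=\varphi(\xi_t)$ with $\xi_t-\xi=O(t)$. Hence $t\varphi(\xi)=D\varphi(\xi)(\xi_t-\xi)+O(t^2)$, and so $\varphi(\xi)\in T_\xi$. The last formula follows from (2.2) and $\psi_*-\varphi(\xi)=-D\varphi(\xi)\xi+O(|\xi|^2)$. ∎
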